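# LOCAL QUADRATIC CONVERGENCE AND OPTIMAL COMPLEXITY OF A POINTWISE PROJECTED NEWTON METHOD WITHOUT NONDEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control of ordinary differential equations with a scalar control subject to pointwise bounds. Near a solution that satisfies a second order sufficiency condition, we prove q-quadratic convergence of a projected Newton method without strict complementarity or any assumption on the active set. For Euler discretizations with $n$ sufficiently short time steps, the method reaches accuracy $\varepsilon$ in $O(n\log\log(1/\varepsilon))$ operations of real arithmetic. The constants and the radius of convergence depend only on the state dimension, the time horizon, and the constants in the smoothness and sufficiency assumptions. This order is optimal among deterministic methods that evaluate the data and two derivatives pointwise.

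**Key words.** projected Newton iteration, optimal control, degeneracy, mesh independence, complexity

**AMS(MOS) subject classifications.** 49K15, 49M15, 65K10, 65Y20

## 1. Introduction.

A Newton step for an unconstrained optimal control problem is a linear two point boundary value problem, which on a mesh with $n$ intervals can be solved in $O(n)$ operations. From a good initial iterate, accuracy $\varepsilon$ therefore costs $O(n\log\log(1/\varepsilon))$ operations. We show that bounds on the control, however degenerate, do not change this estimate.

The problem is

$$\text{minimize }\int_0^T L(x,u,t)\,dt\quad\text{subject to}\quad \dot x=f(x,u,t),\quad x(0)=\bar x,\quad a\le u\le b, \tag{1.1}$$

where $x(t)\in R^N$, $u(t)\in R$, and $a\le b$ are in $L^\infty$. Let $H=p^Tf+L$, and let $\mathcal P$ be the pointwise projection onto $[a,b]$. The first order conditions for $z=(p,x,u)$, with $x(0)=\bar x$ and $p(T)=0$, are

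$$\mathcal F(z)=\big(\dot x-f,\ \ \dot p+H_x,\ \ u-\mathcal P(u-H_u)\big)=0. \tag{1.2}$$

Newton's method has been adapted to (1.2) in two ways. Sequential quadratic programming keeps the bounds in the subproblem. It converges quadratically [1], [4], and under a coercivity condition it does so uniformly in the mesh [6]. However, each step is a constrained problem. Solving it by gradient projection, or by interior point methods that exploit the structure [5], gives operation counts that grow like $\log(1/\varepsilon)$.

The second approach estimates the active set and solves a linear problem. Kelley and Sachs [13] carried the projected Newton method of Bertsekas [3] over to (1.2). Their main result, [13, Theorem 4.1], is local convergence with q-order $2\bar p$, where $\bar p\in(1/2,1)$ is a parameter. Besides a condition of second order type, they assume nondegeneracy: the active set consists of finitely many intervals, and both $|H_u|$ and the distance of the control from the bounds grow linearly away from the junctions. They observe that the first approach may avoid this assumption at the price of a harder subproblem.

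Later work has retained this trade-off. Affine scaling and semismooth Newton methods [9], [17], [18], [19] converge superlinearly in function space, the latter without strict complementarity; see [11] for a recent result on ordinary differential equations. An order larger than one is obtained under a growth condition on the measure of the almost active set. Example 5.3 shows that the semismooth method can fail to have any such order otherwise. The mesh independence theorem of [10] gives a common linear rate. In finite dimensions quadratic convergence does not require strict complementarity [12], but the neighborhood in which the active set is identified shrinks with the smallest nonzero slack or multiplier, and hence with the mesh.

We assume only smoothness and second order sufficiency on a cone. These assumptions follow from those of [13] without the nondegeneracy hypothesis. For initial iterates near the solution we prove the following.

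1. Algorithm 4.1 converges with q-order two in the norm used in [13], for the continuous problem and for its discretizations (Theorem 4.2). Under the nondegeneracy hypothesis of [13], and for a large enough value of its parameter, it solves one linear boundary value problem per step.
2. On any sufficiently fine mesh it reaches accuracy $\varepsilon$ in $O(n\log\log(1/\varepsilon))$ operations (Theorem 6.2). The constant and the radius of convergence depend on neither $n$ nor the degeneracy.
3. No deterministic method based on pointwise evaluation of the data and two derivatives has a bound of smaller order (Proposition 6.3).

The second statement is the main one, and we know of no earlier bound of this order that is uniform over degenerate problems. A step may involve many linear problems, but they are closely related. The algorithm changes the status of a point only when an error bound proves the change correct, so each point changes at most twice in the entire iteration. A binary tree locates these points and updates the solution without visiting the rest of the mesh. The search compares an $L^4$ norm with an $L^2$ norm. If it fails to halve the undecided part of the problem, then a fixed fraction of $[0,T]$ can be settled at once, and this can happen only a bounded number of times.

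Several ingredients are known. Identification by means of the residual, and the final smoothing step, come from [13]; see also [7]. Permanent fixing of variables by a proximity estimate is the idea of Tardos, extended to quadratic programs in [8]. Recursive condensation of a control problem is used in parallel solvers [14], and a tree search for significant coordinates is used in [5].

Section 2 contains the assumptions and Section 3 the identification estimates. Section 4 gives the algorithm and the convergence theorem. In Section 5 we compare our assumptions with those of [13] and verify them for discretizations. Section 6 contains the operation counts. These refer to exact real arithmetic with $N$ fixed. We have not optimized the constants, and we report no computations.

## 2. Notation.

We treat (1.1) and its discretizations together. For the *continuous problem*, $\mu$ is Lebesgue measure on $[0,T]$. For the *discrete problem*, $0=t_0<\dots<t_n=T$ is a mesh, $\mu$ has mass $h_i=t_{i+1}-t_i$ at $t_i$ for $i<n$, and $h=\max h_i$. Norms $\|\cdot\|_q$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $\mu$. Pointwise statements hold $\mu$-almost everywhere.

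Let $X$ consist of the triples $z=(p,x,u)$ with $u,\dot x,\dot p\in L^\infty$ and

$$x(t)=\bar x+\int_{s<t}\dot x\,d\mu,\qquad p(t)=-\int_{s>t}\dot p\,d\mu .$$

For a difference $e$ of two such triples we set $\|e\|_X=\|e\|_\infty+\|(\dot e_p,\dot e_x)\|_\infty$. In the discrete case we write $x(t_i)=x^i$ and $p(t_i)=p^{i+1}$, and the first two equations of (1.2) become

$$x^{i+1}=x^i+h_if(x^i,u^i,t_i),\qquad p^i=p^{i+1}+h_iH_x(p^{i+1},x^i,u^i,t_i),\qquad x^0=\bar x,\quad p^n=0 .$$

Thus (1.2) is the optimality system of the Euler discretization. Gronwall's inequality and integration by parts hold in the same form for both measures.

**ASSUMPTION 2.1.** *There is $z^*=(p^*,x^*,u^*)\in X$ with $\mathcal F(z^*)=0$.*

A star denotes evaluation at $z^*$. We write $e=z-z^*$ and $\delta=\|\mathcal F(z)\|_\infty$.

**ASSUMPTION 2.2.** *There are $r,M>0$ such that, on the set $|x-x^*(t)|+|u-u^*(t)|\le r$, the functions $f$, $L$ and their derivatives in $(x,u)$ up to order two are measurable in $t$, bounded by $M$, and Lipschitz continuous in $(x,u)$ with constant $M$.*

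Given $z_c\in X$ and a control $v$, define $x[v]$, $p[v]$, with the boundary values of $X$, and $g(v)$ by

$$\begin{aligned}
\dot x[v]&=f+f_x(x[v]-x_c)+f_u(v-u_c),\\
-\dot p[v]&=H_x+f_x^T(p[v]-p_c)+H_{xx}(x[v]-x_c)+H_{xu}(v-u_c),\\
g(v)&=H_u+f_u^T(p[v]-p_c)+H_{ux}(x[v]-x_c)+H_{uu}(v-u_c).
\end{aligned}\tag{2.1}$$

All coefficients are evaluated at $z_c$. The map $g$ is affine with linear part $\mathcal H=R+K$. Here $R$ is multiplication by $H_{uu}$, and $K\nu=f_u^T\pi+H_{ux}\xi$, where

$$\dot\xi=f_x\xi+f_u\nu,\qquad -\dot\pi=f_x^T\pi+H_{xx}\xi+H_{xu}\nu \tag{2.2}$$

with homogeneous boundary values. Integration by parts gives

$$\langle\nu',\mathcal H\nu\rangle=\int\big(\xi'^TH_{xx}\xi+\xi'^TH_{xu}\nu+\nu'H_{ux}\xi+R\nu'\nu\big)\,d\mu, \tag{2.3}$$

so $\mathcal H$ is symmetric. We write $\mathcal H_*=R_*+K_*$ when $z_c=z^*$.

**ASSUMPTION 2.3.** *There are $\alpha,\eta>0$ such that $R_*\ge\alpha$ on $S=\{t:|H_u^*(t)|\le\eta\}$, and $\langle\nu,\mathcal H_*\nu\rangle\ge\alpha\|\nu\|_2^2$ for all $\nu$ in the cone*

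$$\mathcal C=\{\nu\in L^2:\ \nu=0\text{ off }S,\ \ \nu\ge0\text{ where }u^*=a,\ \ \nu\le0\text{ where }u^*=b\}.$$

These assumptions are in force through Section 4. The active set may be any measurable set, and $H_u^*$ may vanish on a part of it with positive measure. The letters $C,\rho_0,\rho_1,h_0,\Lambda_0$ denote positive constants that depend only on $N,T,r,M,\alpha,\eta$. The value of $C$ may change from line to line.

**LEMMA 2.1.** *There is $\rho_0$ such that if $\|e_c\|_X\le\rho_0$, then, with $q=g(u^*)-H_u^*$,*

$$\|R\|_\infty\le C,\qquad \|\xi\|_\infty+\|\pi\|_\infty+\|K\nu\|_\infty\le C\|\nu\|_1, \tag{2.4}$$

$$R\ge\alpha/2\ \text{ on }S,\qquad \langle\nu,\mathcal H\nu\rangle\ge(\alpha/2)\|\nu\|_2^2\ \text{ for }\nu\in\mathcal C, \tag{2.5}$$

$$\|x[u^*]-x^*\|_\infty+\|p[u^*]-p^*\|_\infty+\|q\|_\infty\le C\|e_c\|_X^2 . \tag{2.6}$$

*Proof.* Gronwall's inequality bounds $p^*$, hence all coefficients, and then gives (2.4). The coefficients at $z_c$ and $z^*$ differ by at most $C\|e_c\|_X$, and the corresponding functions $\xi$ differ by at most $C\|e_c\|_X\|\nu\|_1$. By (2.3) the two quadratic forms differ by at most $C\|e_c\|_X\|\nu\|_2^2$, which proves (2.5). By Taylor's theorem, $x^*$, $p^*$, and $H_u^*$ satisfy (2.1) for $v=u^*$ with defects bounded by $C\|e_c\|_X^2$. Gronwall's inequality now gives (2.6). □

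## 3. Identification of the Active Set.

We first show that the residual measures the error. Estimates of this kind appear in [13, Theorem 3.5] and, without nondegeneracy, in [15]. We include a proof because we need the uniformity of the constant.

**LEMMA 3.1.** *There is $\rho_1\le\rho_0$ such that $C^{-1}\|e\|_X\le\delta\le C\|e\|_X$ whenever $\|e\|_X\le\rho_1$.*

*Proof.* The upper bound follows from Lipschitz continuity. For the lower bound set

$$\tilde u=\mathcal P(u-H_u(z)),\qquad \tilde g=H_u(z)+\tilde u-u,\qquad \nu=\tilde u-u^*.$$

Then $|\tilde u-u|\le\delta$, and the characterization of the projection gives $\tilde g\nu\le0\le H_u^*\nu$. If $\rho_1$ is small, then $|\tilde g-H_u^*|<\eta$. Off $S$ the functions $\tilde g$ and $H_u^*$ then have the same strict sign, which forces $\nu=0$ there. Hence $\nu\in\mathcal C$.

Let $\beta=\delta+\|e\|_X^2$, and let $(\pi,\xi)$ solve (2.2) at $z^*$. Expansion about $z^*$ and Gronwall's inequality show that $(e_p,e_x)$ and $(\pi,\xi)$, as well as their derivatives, differ by at most $C\beta$. They also give $|\tilde g-H_u^*-\mathcal H_*\nu|\le C\beta$. Consequently

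$$\nu\,\mathcal H_*\nu\le C\beta|\nu|\quad\text{pointwise.}$$

Integration gives $\|\nu\|_2\le C\beta$. The same inequality then gives $\alpha|\nu|\le|K_*\nu|+C\beta\le C\beta$. Thus $\|e\|_X\le C(\delta+\|e\|_X^2)$, and the result follows for small $\rho_1$. □

A *labeling* is a partition of the time points into an active set $A$, an inactive set $I$, and an undecided set $D=D_a\cup D_b$, together with a bound $c(t)\in\{a(t),b(t)\}$ for each $t\notin I$. We take $c=a$ on $D_a$ and $c=b$ on $D_b$, and we put $J=I\cup D$. The labeling is *correct* if

$$u^*=c\ \text{ on }A,\qquad a<u^*<b\ \text{ on }I,\qquad u^*-H_u^*>a\ \text{ on }D_b .$$

It is *admissible* if it is correct and $D\subset S$. In that case $J\subset S$, since $H_u^*=0$ on $I$. The *initial labeling* places every point in $D_a$ and is correct.

Labels are changed only by the following operation.

**Procedure** `relabel`$(E,y,\theta)$. *For each $t\in E\subset D$, carry out in order:*

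1. *Suppose $t\in D_a$. If $y<a-\theta$, move $t$ to $A$ with $c=a$. If $y>a+\theta$, move $t$ to $D_b$.*
2. *Suppose now $t\in D_b$. If $y>b+\theta$, move $t$ to $A$ with $c=b$. If $y<b-\theta$, move $t$ to $I$.*

Every point of $E$ with $|y-c|>\theta$ is moved, and afterwards $|y-c|\le\theta$ on $E\cap D$. In any sequence of calls a point is moved at most twice.

**LEMMA 3.2.** *Let $\omega$ be a positive function on $D$ and let $y^*=u^*-\omega H_u^*$. Then $u^*=\mathcal P(y^*)$ and*

$$|y^*-c|=|u^*-c|+\omega|H_u^*|\qquad\text{for }c\in\{a,b\}. \tag{3.1}$$

*If the labeling is correct and $|y-y^*|\le\theta$ on $E$, then it is still correct after* `relabel`$(E,y,\theta)$, *and then $|y^*-c|\le2\theta$ on $E\cap D$.*

*Proof.* We have $H_u^*>0$ only where $u^*=a$, and $H_u^*<0$ only where $u^*=b$. Hence $u^*=\mathcal P(y^*)$, and $u^*-c$ and $-\omega H_u^*$ never have opposite signs. This proves (3.1) and shows that the sign of $y^*-c$ does not depend on $\omega$. The four tests imply, respectively, $y^*<a$, $y^*>a$, $y^*>b$, and $a<y^*<b$. Each of these justifies the corresponding move. The last bound follows from $|y-c|\le\theta$. □

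Now fix $z_c$ with $\|e_c\|_X\le\rho_1$, and a number $\tau\ge0$ with $\|q\|_\infty\le C\tau$. By (2.6) and Lemma 3.1 we may take $\tau=\|\mathcal F(z_c)\|_\infty^2$. To an admissible labeling we attach the linear two point boundary value problem

$$v=c\ \text{ on }A\cup D,\qquad g(v)=0\ \text{ on }I. \tag{3.2}$$

For any control $\tilde v$ define $y(\tilde v)=\tilde v-g(\tilde v)/R$ on $J$. With $v$ the solution of (3.2), put

$$y=y(v),\qquad w=\chi_D(y-c),\qquad \sigma=\|w\|_2,$$

$$y^*=u^*-H_u^*/R,\qquad w^*=\chi_D(y^*-c).$$

Supremum norms of $y-y^*$ are taken over $J$. The function $w$ is computable. The next lemma shows that it controls the error caused by the undecided points.

**LEMMA 3.3.** *For an admissible labeling, (3.2) has a unique solution $v\in L^\infty$, and*

$$\|y(\tilde v)-y^*\|_\infty\le C(\|\tilde v-u^*\|_1+\tau)\quad\text{for all }\tilde v\in L^\infty, \tag{3.3}$$

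$$\|v-u^*\|_1+\|y-y^*\|_\infty\le C\big(\min\{\|w\|_1,\|w^*\|_1\}+\tau\big), \tag{3.4}$$

$$\|w\|_1\le C(\|w^*\|_1+\tau),\qquad \sigma+\|v-u^*\|_2\le C(\|w^*\|_2+\tau). \tag{3.5}$$

*Proof.* Since $g(\tilde v)=H_u^*+q+\mathcal H(\tilde v-u^*)$, we have

$$y(\tilde v)-y^*=-R^{-1}\big(K(\tilde v-u^*)+q\big).$$

This gives (3.3).

Let $\nu=v-u^*$. Problem (3.2) prescribes $\nu=0$ on $A$ and $\nu=c-u^*$ on $D$, where $|\nu|\le|w^*|$ by (3.1). On $I$ it requires

$$\chi_I\mathcal H\chi_I\nu=-\chi_I(q+K\chi_D\nu).$$

Since $L^2(I)\subset\mathcal C$, this equation has a unique solution by (2.5), and $\|\chi_I\nu\|_2\le C(\|w^*\|_1+\tau)$. The solution is bounded because $R\nu=-q-K\nu$ on $I$. With (3.3), this proves (3.4) for $w^*$.

To prove (3.4) for $w$, let $\tilde v=\mathcal P(y)$ on $D$ and $\tilde v=v$ elsewhere. Then $|\tilde v-v|\le|w|$ and $\tilde\nu=\tilde v-u^*\in\mathcal C$. The function $\tilde\nu$ vanishes off $J$, and on $J$

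$$g(\tilde v)=R(\tilde v-y)+K(\tilde v-v),\qquad R(\tilde v-y)\tilde\nu\le0\le H_u^*\tilde\nu .$$

The inequalities hold on $D$ by the characterization of the projection, and on $I$ because both sides vanish. Therefore

$$\frac\alpha2\|\tilde\nu\|_2^2\le\langle\tilde\nu,\,g(\tilde v)-H_u^*-q\rangle\le\langle\tilde\nu,\,K(\tilde v-v)-q\rangle\le C\|\tilde\nu\|_2(\|w\|_1+\tau).$$

Hence $\|v-u^*\|_1\le C(\|w\|_1+\tau)$, and (3.3) completes the proof of (3.4).

Finally, $|w-w^*|=|y-y^*|$ and $|\nu|\le|w^*|$ on $D$, while $|\nu|=|y-y^*|$ on $I$. So (3.5) follows from (3.4). □

## 4. The Algorithm.

The algorithm has an integer parameter $\Lambda$; Proposition 6.5 shows how to select it automatically for the discrete problem. We start with the initial labeling and **keep the labeling from one Newton step to the next**. "Solve" means solving (3.2) for the current labeling and updating $v,y,w,\sigma$.

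**ALGORITHM 4.1.** *Transition from $z_c$ to $z_+$.*

1. *Compute $\delta=\|\mathcal F(z_c)\|_\infty$ and stop if $\delta=0$. Set $\tau=\delta^2$. Call* `relabel`$(D,\,u_c-H_u(z_c),\,\Lambda\delta)$.
2. *Solve. If $\|w\|_1\le\Lambda^3\tau$, go to step 4.*
3. *While $\sigma>\Lambda^3\tau$, set $s=\sigma$ and make the following pass.*

   (a) *Choose a measurable set $E\subset D$ with*
   $$|w|>\Lambda s\ \text{ on }E,\qquad \int_{D\setminus E}w^2(w^2-\Lambda^2s^2)\,d\mu\le0. \tag{4.1}$$
   *Call* `relabel`$(E,y,\Lambda s)$ *and solve.*

   (b) *If now $\sigma>s/2$, set $\bar v=\mathcal P(v)$ and repeat $\Lambda^2$ times*
   $$\bar v\leftarrow\mathcal P\big(\bar v-\Lambda^{-1}\chi_Jg(\bar v)\big). \tag{4.2}$$
   *Then call* `relabel`$(D,y(\bar v),s/\Lambda)$ *and solve.*
4. *Set $u_+=c$ on $A$ and $u_+=\mathcal P(y)$ on $J$. Obtain $x_+$ and $p_+$ by integrating*
   $$\dot x_+=f(x[v],u_+,\cdot),\qquad \dot p_+=-H_x(p[v],x[v],u_+,\cdot).$$

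The set $E=\{|w|>\Lambda s\}$ satisfies (4.1). The freedom to choose a smaller set is what makes the search in Section 6 inexpensive. We first analyze one pass.

**LEMMA 4.1.** *Let $\Lambda\ge\Lambda_0$, with $\Lambda_0$ sufficiently large. A pass that begins with an admissible labeling and $s>\Lambda^3\tau$ keeps the labeling admissible and ends with $\sigma\le s/2$. If (b) is executed, it moves every point of a set of measure at least $1/(C\Lambda^2)$.*

*Proof.* By (3.4), $\|y-y^*\|_\infty\le Cs\le\Lambda s$. So (a) preserves admissibility by Lemma 3.2. If (b) is not executed, there is nothing more to prove.

Let primes denote quantities after (a), and put $\hat w=\chi_{D'}(y-c')$ with the old $y$. On $D\setminus E$ we have $\hat w=w$, and on $E$ we have $|\hat w|\le\Lambda s<|w|$. Hence $\|\hat w\|_2\le s$, and by (4.1)

$$\int\hat w^4\,d\mu\le\Lambda^2s^2\int\hat w^2\,d\mu\le\Lambda^2s^4 .$$

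Since $|\hat w-w'^*|\le Cs$, it follows that

$$\|w'^*\|_2\le Cs,\qquad \|w'^*\|_4^2\le C\Lambda s^2. \tag{4.3}$$

On the other hand, (3.5) gives $s/2<\sigma'\le C(\|w'^*\|_2+s/\Lambda^3)$, so that $\|w'^*\|_2\ge s/C$ for large $\Lambda$. Let $G=\{|w'^*|>2s/\Lambda\}$. By the Cauchy-Schwarz inequality and (4.3),

$$s^2/C\le\|w'^*\|_2^2\le4Ts^2/\Lambda^2+C\Lambda s^2\mu(G)^{1/2}.$$

For large $\Lambda$ this yields $\mu(G)\ge1/(C\Lambda^2)$.

Next consider (4.2). Each error $\nu=\bar v-u^*$ vanishes on $A'$ and belongs to $\mathcal C$. By (2.4) and (2.5), for large $\Lambda$,

$$\|\nu-\Lambda^{-1}\mathcal H\nu\|_2^2\le(1-\alpha/\Lambda+C/\Lambda^2)\|\nu\|_2^2\le\big(1-\alpha/(4\Lambda)\big)^2\|\nu\|_2^2 .$$

We have $u^*=\mathcal P(u^*-\Lambda^{-1}\chi_{J'}H_u^*)$, and $\mathcal P$ is nonexpansive. So one application of (4.2) produces an error of norm at most

$$\big(1-\alpha/(4\Lambda)\big)\|\nu\|_2+C\tau/\Lambda .$$

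The first error has norm at most $Cs$ by (3.5) and (4.3). After $\Lambda^2$ applications, (3.3) therefore gives

$$\|y(\bar v)-y^*\|_\infty\le C\big(e^{-\alpha\Lambda/4}s+\tau\big)\le s/\Lambda .$$

By Lemma 3.2 the call in (b) preserves admissibility. It moves every point of $G$, because $|y(\bar v)-c'|>s/\Lambda$ there. Afterwards $|w^*|\le2s/\Lambda$, and (3.5) gives $\sigma\le C(s/\Lambda+\tau)\le s/2$. □

Let $z_k$ be the iterates, with errors $e_k$ and residual norms $\delta_k$.

**THEOREM 4.2.** *Let Assumptions 2.1, 2.2, and 2.3 hold for the continuous problem or for a discrete problem. There are $\Lambda_0$ and $C$, depending only on $N,T,r,M,\alpha,\eta$, such that the following statements hold if $\Lambda\ge\Lambda_0$ and $\|e_0\|_X\le\Lambda^{-5}$.*

(i) *Algorithm 4.1 is well defined, all its labelings are correct, and*
$$\|e_{k+1}\|_X\le\Lambda^4\|e_k\|_X^2,\qquad \delta_{k+1}\le\Lambda^4\delta_k^2\le\delta_k/2. \tag{4.4}$$

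(ii) *The step from $z_k$ has at most $\log_2(1/\delta_k)$ passes. Step 3(b) is executed at most $\Lambda^3$ times in the entire iteration.*

(iii) *If in addition*
$$\mu\{t:\ |H_u^*|+\operatorname{dist}(u^*,\{a,b\})\le\epsilon\}\le\gamma\epsilon\quad\text{for all }\epsilon>0, \tag{4.5}$$
*and $\Lambda\ge C(1+\gamma)$, then step 3 is never entered. Each Newton step then solves one linear boundary value problem.*

*Proof.* We argue by induction, increasing $\Lambda_0$ as needed. Suppose that $\|e_c\|_X\le\Lambda^{-5}$ and that the labeling is correct. By Lemma 3.1, $\delta\le C\Lambda^{-5}$ and

$$|(u_c-H_u(z_c))-(u^*-H_u^*)|\le C\delta\le\Lambda\delta .$$

Lemma 3.2 with $\omega=1$ shows that the labeling is correct after step 1, and that

$$|u^*-c|+|H_u^*|\le2\Lambda\delta\le\eta\quad\text{on }D. \tag{4.6}$$

So it is admissible. By (3.1), $|w^*|\le C\Lambda\delta$, and by (3.5) step 2 gives $\sigma\le C\Lambda\delta$.

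By Lemma 4.1, a $j$th pass can begin only if $2^{1-j}C\Lambda\delta>\Lambda^3\delta^2$. This implies $j\le\log_2(1/\delta)$.

On reaching step 4 we have $\|w\|_1\le C\Lambda^3\delta^2$. From (3.4), (2.4), (2.6), and $u^*=\mathcal P(y^*)$ we obtain

$$\|u_+-u^*\|_\infty+\|x[v]-x^*\|_\infty+\|p[v]-p^*\|_\infty\le C\Lambda^3\delta^2 .$$

The right side is small, so step 4 is well defined. Lipschitz continuity of $f$ and $H_x$ gives the same bound for $\dot x_+-\dot x^*$ and $\dot p_+-\dot p^*$. Hence $\|e_+\|_X\le C\Lambda^3\delta^2$. Lemma 3.1 now yields (4.4). In particular $\|e_+\|_X\le\Lambda^{-5}$, which completes the induction.

Each point is moved at most twice in the entire iteration, and each execution of 3(b) moves a set of measure at least $1/(C\Lambda^2)$. There are therefore at most $2TC\Lambda^2\le\Lambda^3$ executions. This proves (i) and (ii).

If (4.5) holds, then (4.6) gives $\mu(D)\le2\gamma\Lambda\delta$, so $\|w^*\|_1\le C\gamma\Lambda^2\delta^2$. By (3.5), $\|w\|_1\le C(\gamma\Lambda^2+1)\delta^2\le\Lambda^3\delta^2$ in step 2. This proves (iii). □

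Without (4.5) we do not claim a uniform bound on the number of linear problems in one step. Section 6 bounds their total cost instead.

## 5. Assumptions.

Assumptions 2.1 and 2.2 follow from the assumptions with the same numbers in [13]. The nondegeneracy hypothesis [13, Assumption 2.3] gives

$$|H_u^*|+\operatorname{dist}(u^*,\{a,b\})\ge c_1\operatorname{dist}(t,\partial A^*),$$

where $c_1>0$ and the active set $A^*$ has finitely many boundary points. It therefore implies (4.5).

The remaining hypothesis, [13, Assumption 2.4], includes two requirements for some $\eta,\tilde\alpha>0$. One is that $R_*\ge\tilde\alpha$ on $S$. The other is that the linearized optimality system is nonsingular whenever the control is free on a subset $I$ of $S$ and fixed elsewhere. Eliminating $\pi$ and $\xi$, we see that $\chi_I\mathcal H_*$ is then injective on $L^\infty(I)$.

**LEMMA 5.1.** *Let Assumptions 2.1 and 2.2 hold for the continuous problem. Suppose that $R_*\ge\tilde\alpha>0$ on $S$ and that $\chi_I\mathcal H_*$ is injective on $L^\infty(I)$ for every measurable $I\subset S$. Then Assumption 2.3 holds, even with $\mathcal C$ replaced by $L^2(S)$.*

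*Proof.* By (2.3) and (2.4), $K_*$ is a symmetric integral operator with bounded kernel. Put $S_t=S\cap[0,t]$ and

$$B_t=\chi_{S_t}R_*^{-1/2}K_*R_*^{-1/2}\chi_{S_t}.$$

These operators are compact and self-adjoint on $L^2$, they depend continuously on $t$ in norm, and $B_0=0$. The minimum $\lambda(t)\le0$ of the spectrum of $B_t$ is therefore continuous, with $\lambda(0)=0$.

If $\lambda(t)=-1$, there is an eigenfunction $\phi$, which is bounded and supported in $S_t$. Then $R_*^{-1/2}\phi$ lies in the kernel of $\chi_{S_t}\mathcal H_*$, a contradiction. Hence $\lambda(T)>-1$, and we may take $\alpha=(1+\lambda(T))\tilde\alpha$. □

Thus Theorem 4.2 applies to every problem covered by [13, Theorem 4.1]. The next lemma shows that discretizations inherit our assumptions with common constants. The argument is of a standard kind; compare [6].

**LEMMA 5.2.** *Let the continuous problem satisfy Assumptions 2.1–2.3 with $\mathcal C$ replaced by $L^2(S)$. Let $u^*,a,b$ be continuous, and let $f$, $L$, and their derivatives in Assumption 2.2 be jointly continuous. Then for all sufficiently small $h$ the discrete problem satisfies Assumptions 2.1–2.3 with constants $r/2,M,\alpha/2,\eta/4$, at solutions that tend uniformly to $z^*$ as $h\to0$.*

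*Proof.* Let $\hat u$ be the restriction of $u^*$ to the mesh. For $u$ in a small fixed $L^\infty$ ball about $\hat u$, solve the discrete state and adjoint equations, and let $\Gamma(u)$ be the resulting $H_u$. Convergence of Euler's method gives $\epsilon_h=\|\Gamma(\hat u)-H_u^*\|_\infty\to0$. The derivative $\Gamma'(u)$ is the corresponding operator $\mathcal H$. By Gronwall's inequality it depends Lipschitz continuously on $u\in L^\infty$, as an operator on $L^\infty$ and on $L^2$, uniformly in the mesh.

Let $S_h$ be the set of mesh points where $|H_u^*|\le\eta/2$. For small $h$, the mesh intervals that begin at these points lie in $S$. Extend a function $\nu$ supported in $S_h$ as a step function. The discrete and continuous versions of $\xi$ differ uniformly by $o(1)\|\nu\|_2$, and the coefficients differ by $o(1)$. By (2.3), $\hat{\mathcal H}=\Gamma'(\hat u)=\hat R+\hat K$ is coercive on $L^2(S_h)$ with constant $3\alpha/4$, and $\hat R\ge3\alpha/4$ on $S_h$.

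Let $\Psi(d)$ minimize

$$\tfrac12\langle v-\hat u,\hat{\mathcal H}(v-\hat u)\rangle+\langle H_u^*+d,v\rangle$$

subject to $a\le v\le b$ and $v=\hat u$ off $S_h$. Then $\Psi(0)=\hat u$, and $\Psi$ is Lipschitz continuous in $L^2$ by coercivity. On $S_h$ we have

$$\Psi(d)=\mathcal P\big(\hat u-\hat R^{-1}(H_u^*+d+\hat K(\Psi(d)-\hat u))\big),$$

so $\Psi$ is also Lipschitz continuous in $L^\infty$, with some constant $C$. For small $h$ the map

$$u\mapsto\Psi\big(\Gamma(u)-H_u^*-\hat{\mathcal H}(u-\hat u)\big)$$

is therefore a contraction of the ball of radius $2C\epsilon_h$ about $\hat u$.

Its fixed point $u_h$ satisfies $u_h=\mathcal P(u_h-\Gamma(u_h))$ on $S_h$. Off $S_h$ we have $u_h=\hat u$, and $\Gamma(u_h)$ has the sign of $H_u^*$ and modulus greater than $\eta/4$. So the equation holds there as well. Since $u_h-\hat u\to0$, the remaining assertions follow by continuity. □

**EXAMPLE 5.3.** The usual active set step may have no order under our assumptions. Let $T=2$, $N=1$, $\bar x=0$, $a=0$, $b=1$, $f=u$, and

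$$L=\tfrac12u^2+(x-m-\psi(t))u,\qquad \psi(t)=\operatorname{sgn}(t-1)e^{-1/|t-1|},\qquad m=\int_0^2\max(\psi,0)\,dt .$$

The data are smooth, $u^*=\max(\psi,0)$, and $\langle\nu,\mathcal H_*\nu\rangle=\|\nu\|_2^2+(\int\nu)^2$. When the state and adjoint equations hold, $u-H_u=\psi-\epsilon$ with $\epsilon=\int u-m$.

For small $\epsilon_k\ne0$, the semismooth Newton method [9] takes $I=\{\psi>\epsilon_k\}$ and $u_{k+1}=\chi_I(\psi-\epsilon_{k+1})$. Integration gives

$$(1+\mu(I))|\epsilon_{k+1}|=\int_{\{0<\psi<|\epsilon_k|\}}\psi\,dt\ \ge\ \frac{|\epsilon_k|}{C\log^2|\epsilon_k|}.$$

The last step uses only the set where $|\epsilon_k|/2<\psi<|\epsilon_k|$. Thus the method has no q-order or r-order larger than one on this problem, whereas Theorem 4.2 applies.

## 6. Implementation.

We now consider the discrete problem. An arithmetic operation, a comparison, or an evaluation of $f$, $L$, or one of their first two derivatives at one point has unit cost. Comparisons involving $\sigma$ are made after squaring.

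Let $\zeta^i=(p^i,x^i)$ be the mesh values of $(p[v],x[v])$. For $t_i\in J$, the value $y(t_i)$ is an affine function of $(p^{i+1},x^i)$ that does not involve $v(t_i)$. Problem (3.2) says that $v=y$ on $I$ and $v=c$ elsewhere. After this substitution, the adjoint equation expresses $p^i$ as an affine function of $(p^{i+1},x^i)$. The coefficient of $p^{i+1}$ is

$$\mathrm{Id}+h_i\big(f_x^T-\chi_IH_{xu}R^{-1}f_u^T\big),$$

which is invertible if $h\le h_0$, with $h_0$ sufficiently small. Hence

$$\zeta^{i+1}=\Phi_i(\zeta^i)$$

with $\Phi_i$ affine, and $w(t_i)$ is an affine function of $\zeta^i$. Both maps are computed in $O(1)$ operations from the data and the label at $t_i$.

Arrange the mesh points as the leaves of a balanced binary tree. At a node that represents $t_i,\dots,t_{j-1}$ we store the affine map $\Phi=\Phi_{j-1}\circ\dots\circ\Phi_i$ and the two polynomials

$$W_2(\zeta^i)=\sum_{l=i}^{j-1}h_lw(t_l)^2,\qquad W_4(\zeta^i)=\sum_{l=i}^{j-1}h_lw(t_l)^4 .$$

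They have degree at most four in $2N$ variables. If primes denote the left and right children, then

$$\Phi=\Phi''\circ\Phi',\qquad W_d=W_d'+W_d''\circ\Phi'\quad(d=2,4). \tag{6.1}$$

So a node is computed from its children in $O(1)$ operations, and the whole tree in $O(n)$.

At the root, the conditions $x^0=\bar x$ and $p^n=0$ form an $N\times N$ linear system for $p^0$. It is nonsingular because (3.2) is uniquely solvable. Thus $\zeta^0$ and $\sigma^2=W_2(\zeta^0)$ are available in $O(1)$ operations. In step 3(a), "solve" means only this computation. The full vectors $v$ and $y$ are formed, at cost $O(n)$, only in steps 2, 3(b), and 4.

**LEMMA 6.1.** *Step 3(a), including the update of the tree, can be carried out in at most $Cm(1+\log_2(n/m))$ operations if the set $E$ that it selects has $m\ge1$ points, and in at most $C$ operations if $E$ is empty.*

*Proof.* Call a node *positive* if $W_4-\Lambda^2s^2W_2>0$ at the current value of $\zeta$ at its left end. Start at the root. At each positive node that is not a leaf, visit both children; their arguments are $\zeta$ and $\Phi'(\zeta)$. Let $E$ be the set of positive leaves visited.

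On $E$ we have $|w|>\Lambda s$. The visited nodes that are not positive partition the remaining mesh points, so summing over them gives (4.1).

By (6.1), every positive node other than a leaf has a positive child. The positive nodes visited are therefore exactly those on the paths from the root to $E$. For $m\ge1$ their number is at most

$$\sum_{d=0}^{\lceil\log_2n\rceil}\min\{2^d,m\}\le m\big(4+\log_2(n/m)\big).$$

The values of $y$ on $E$ are known from the search. After relabeling, only the nodes on these paths have to be recomputed. □

**THEOREM 6.2.** *Let the hypotheses of Theorem 4.2 hold for a discrete problem with $h\le h_0$. Then $z_1,\dots,z_k$ are computed in at most*

$$Cn\Big(\Lambda^5+k+\log_2\min\{2n,\ \log_2(1/\delta_{k-1})\}\Big) \tag{6.2}$$

*operations. For $0<\varepsilon\le1/4$, an iterate with $\|e_k\|_X\le\varepsilon$ is obtained in at most*

$$Cn\big(\Lambda^5+\log_2\log_2(1/\varepsilon)\big)$$

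*operations. The constants $C$ and $h_0$ depend only on $N,T,r,M,\alpha,\eta$.*

*Proof.* Steps 1, 2, and 4 cost $Cn$ per Newton step. Step 3(b) costs $C\Lambda^2n$ and is executed at most $\Lambda^3$ times. If $E$ is empty, then (a) leaves $\sigma$ unchanged and (b) follows, so such passes are already accounted for.

Let $m_1,\dots,m_\ell\ge1$ be the sizes of $E$ in the remaining passes of all $k$ steps. We may assume $\ell\ge1$. Since every point of $E$ is moved, Theorem 4.2 gives

$$\sum_jm_j\le2n,\qquad \ell\le\min\{2n,\ k\log_2(1/\delta_{k-1})\}.$$

From $\log_2t\le t$ we obtain

$$m_j\log_2\frac n{m_j}=m_j\log_2\ell+m_j\log_2\frac n{m_j\ell}\le m_j\log_2\ell+\frac n\ell .$$

By Lemma 6.1, the total cost of step 3(a) in these passes is at most $Cn(1+\log_2\ell)$. This proves (6.2).

By (4.4), $\delta_k\le2^{-2^k}$. Stop at the first $k$ with $\delta_k\le\varepsilon/\Lambda$. Then $\|e_k\|_X\le\varepsilon$ by Lemma 3.1. If $k\ge1$, we also have

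$$2^{k-1}\le\log_2(1/\delta_{k-1})\le\log_2(\Lambda/\varepsilon),$$

and the second bound follows from (6.2). □

The order of this bound cannot be improved. The proof is an adversary argument of the classical kind; see [2] for related lower bounds.

**PROPOSITION 6.3.** *Fix $0<\rho\le1/4$. Consider the discrete problems on a uniform mesh with $T=N=1$, $f=0$, $a=-1$, $b=1$, and $L(x,u,t_i)=L_i(u)$, where*

$$|L_i(0)|\le1,\qquad |L_i''-1|\le1/4,\qquad |L_i'''|\le1,\qquad \|u^*\|_\infty\le\rho .$$

*Suppose that a deterministic method has access to the $L_i$ only through pointwise evaluations of $(L_i,L_i',L_i'')$, and that it returns $u$ with $\|u-u^*\|_\infty\le\varepsilon\le1/4$ for every such problem. Then for some such problem it makes at least $n(\log_2\log_2(1/\varepsilon)-C_\rho)$ evaluations, where $C_\rho$ depends only on $\rho$.*

*Proof.* Fix a smooth function $\psi$ supported in $(-1,1)$, with $\int\psi=0$ and $|\psi|,|\psi'|,|\psi''|\le1$, that equals a constant $\kappa\in(0,1/4]$ on $[-1/2,1/2]$.

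For each $i$ we maintain a function $L_i$ and an interval $(m-\lambda,m+\lambda)$. The interval contains no point at which $L_i$ has been evaluated, and $L_i'(u)=u-m$ on it. Initially $L_i=u^2/2$, $m=0$, and $\lambda=\rho$.

When an evaluation of $L_i$ is requested, add $\pm\lambda^2\psi((u-m)/\lambda)$ to $L_i'$, leaving $L_i$ unchanged outside the interval. This is possible because $\int\psi=0$, and it preserves all earlier answers. The new interval has center $m\mp\kappa\lambda^2$ and radius $\kappa\lambda^2$, and it lies in the middle half of the old one. The two candidate intervals are disjoint. We choose one that avoids the requested point, and answer with the new function.

The derivatives of successive perturbations of $L_i'$ have disjoint supports, so the bounds on $L_i''$ and $L_i'''$ are preserved. The other two bounds are clearly preserved as well.

After $k$ evaluations of $L_i$ we have $\kappa\lambda=(\kappa\rho)^{2^k}$. One more perturbation, of either sign, is consistent with all answers, and the two resulting minimizers are $2\kappa\lambda^2$ apart. So the method can stop only if $\kappa\lambda^2\le\varepsilon$, which implies $(\kappa\rho)^{2^{k+1}}\le\varepsilon$. This must hold for every $i$, and the assertion follows. □

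These problems satisfy our assumptions with common constants. For small $\rho$, Theorem 6.2 applies to them with initial control zero.

For uniformly convex linear-quadratic problems no initial guess is needed, and the method is finite. For comparison, the exact method of [16] for tridiagonal Hessians takes $O(n^2)$ operations, but requires no bound on the conditioning.

**COROLLARY 6.4.** *Consider a discrete problem in which $f$ is affine and $L$ is quadratic in $(x,u)$, with $f_x$, $f_u$, and the Hessian of $L$ bounded by $M$. Suppose that $R\ge\alpha$, that $\langle\nu,\mathcal H\nu\rangle\ge\alpha\|\nu\|_2^2$ for all $\nu$, and that $h\le h_0$. Then the exact solution can be computed in at most $Cn\log_2(2n)$ operations. Here $C$ and $h_0$ depend only on $N,T,M,\alpha$.*

*Proof.* For any $z_c$ we have $q=0$. The estimates (2.4) and (2.5) hold with $S$ the whole mesh, and with constants depending only on $N,T,M,\alpha$. Lemmas 3.3 and 4.1 use no other estimates of the data, and the initial labeling is admissible.

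Run steps 2–4 with $\tau=0$ and an integer $\Lambda\ge\Lambda_0$ that depends only on these constants. Every pass moves a point, so there are at most $2n$ passes. At the end $w=0$, and $u_+=u^*$ by (3.4). The count in the proof of Theorem 6.2 applies with $\ell\le2n$. □

Finally, $\Lambda_0$ need not be known. Begin with $\Lambda=2$, and *reject* a Newton step as soon as one of the following occurs:

- an operation is undefined;
- the step would exceed $\log_2(1/\delta)$ passes;
- step 3(b) would be executed more than $\Lambda^3$ times with the current $\Lambda$;
- the result violates $\|z_+-z_c\|_X\le\Lambda\delta$ or $\|\mathcal F(z_+)\|_\infty\le\Lambda^4\delta^2$.

After a rejection, double $\Lambda$, restore the initial labeling, and repeat the step from $z_c$.

**PROPOSITION 6.5.** *Let Assumptions 2.1–2.3 hold for a discrete problem with $h\le h_0$. Let $\Lambda_1$ be the least power of two with $\Lambda_1\ge\Lambda_0$, where $\Lambda_0$ is sufficiently large. If $\|e_0\|_X\le\Lambda_1^{-6}$, then this procedure keeps $\Lambda\le\Lambda_1$, and its accepted iterates satisfy $\|e_{k+1}\|_X\le\Lambda_1^5\|e_k\|_X^2$. It reaches accuracy $\varepsilon\le1/4$ in at most $Cn\log_2\log_2(1/\varepsilon)$ operations.*

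*Proof.* Suppose that $\Lambda\le\Lambda_1$, that $\|e_c\|_X\le\Lambda_1^{-6}$, and that the step is accepted. The test on the step length gives $\|e_+\|_X\le C\Lambda_1^{-5}\le\rho_1$. Lemma 3.1 and the test on the residual then give

$$\|e_+\|_X\le C\Lambda_1^4\|e_c\|_X^2\le\Lambda_1^5\|e_c\|_X^2\le\|e_c\|_X .$$

If $\Lambda$ reaches $\Lambda_1$, Theorem 4.2 applies from that point on. Since then $\|z_+-z_c\|_X\le2\|e_c\|_X\le\Lambda_1\delta$, no further step is rejected.

The count in Theorem 6.2 uses only the decrease of the residual, the limits on the passes and on step 3(b), and the fact that a point moves at most twice. For each value of $\Lambda$ these hold by construction, whether or not the labels are correct. At most $\log_2\Lambda_1$ values occur, and $\Lambda_1\le C$. □
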